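# HIP-FP: A Reward Model with Replay Learns Intransitive Preferences in Continuous Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, Preference-based Reinforcement Learning (PbRL) fits a scalar reward to comparisons and passes it to a planner. Preferences can be cyclic, and then no reward represents them. Existing guarantees for this case require a model of trajectory pairs or self-play with an online learner. We show that the practical loop suffices. If the $k$-th trajectory is compared with a uniformly random earlier one, and this comparison has weight $k$ in the least-squares loss, then the fitted reward tracks the payoff of fictitious play. Our algorithm, HIP-FP, perturbs this fit and plans with hallucinated inputs. With one planner call per episode, its regret against every policy over $K$ episodes is $\tilde{\mathcal O}(d(d+\sqrt\Gamma)\sqrt K)$. Here $d$ is the dimension of the reward model and $\Gamma$ measures the complexity of the unknown dynamics. A tilted perturbation gives $\tilde{\mathcal O}((d+\sqrt\Gamma)\sqrt K)$. The term $d\sqrt K$ is unavoidable even for transitive preferences, although our preference class has order $d^2$ parameters.

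## 1. Introduction

PbRL replaces a hand-designed reward by comparisons between trajectories. The usual method fits a reward to all comparisons collected so far, optimizes it, and repeats (Christiano et al., 2017). Zhang & Ramponi (2023) bring this loop to continuous domains with HIP-RL. Their algorithm compares each new trajectory with a stored one, fits a reward by least squares, and plans with the hallucinated inputs of Curi et al. (2020). Their aim is a practical substitute for the algorithm of Chen et al. (2022), which searches over confidence sets of models and policies.

This substitution gives up generality. Chen et al. allow general preference functions, whereas HIP-RL assumes that every preference is a difference of returns. Judgments based on several criteria, or pooled from several people, can contain cycles (May, 1954). The natural goal is then a *von Neumann winner*: a mixture of policies that no policy beats on average (Dudík et al., 2015). Since a reward cannot express a cycle, much of the literature on this goal abandons reward models (Munos et al., 2024; Swamy et al., 2024).

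We show that a detail of HIP-RL lets the reward model stay. In episode $k$, uniform replay selects each of the $k$ earlier trajectories with probability $1/k$. If that comparison has weight $k$, every pair in the buffer has expected weight one. The fitted reward then estimates how well a trajectory does against the whole buffer, and optimizing it is a step of fictitious play.

Turning this observation into a regret bound takes more. The regression is misspecified, its target moves with the learner's choices, the dynamics are unknown, and each episode supplies only one noisy comparison.

**Contributions**

1. We introduce Hallucinated Inputs Preference-based Fictitious Play (HIP-FP). With one reward model and one planner call per episode, it has $\sqrt K$ regret under intransitive preferences, without a coverage assumption (Theorem 4.1(a)).
2. A tilted version has optimal dependence on $d$ and $K$, up to logarithms (Theorem 4.1(b) and Proposition 5.1). In this sense, learning a von Neumann winner costs no more than learning a reward.
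3. For Gaussian Process (GP) models, the regret is $\sqrt{HK}$ up to polylogarithmic factors, where $H$ is the horizon (Theorem 4.2).

To our knowledge, these are the first regret bounds under intransitive preferences for a learner that fits one reward to all its data and plans with it.

### 1.1. Related Work

**Preferences generated by a reward** Random perturbations give tractable exploration with trajectory feedback (Efroni et al., 2021; Wu & Sun, 2024; Schlaginhaufen et al., 2025). Pavlovic et al. (2026) and Nabail et al. (2026) treat kernel and GP models. All of these works assume a fixed latent reward.

**General preferences** One approach estimates a function of pairs. For our preference class, the bound of Chen et al. (2022) has a preference term of order $d^2\sqrt K$. Lee et al. (2026) also have a $d^2\sqrt K$ term for bilinear contextual bandits. They allow a link function and use a stronger, per-round notion of regret, but they assume coverage and solve an estimated game.

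A second approach uses self-play with online learners (Dudík et al., 2015; Wang et al., 2023; Swamy et al., 2024). It gives $\sqrt K$ rates wherever a suitable adversarial algorithm is available, including linear bandits and tabular MDPs (Cohen et al., 2021). In particular, the rate $d\sqrt K$ is not new for $H=1$. Our results concern a fitted reward and unknown nonlinear dynamics.

Closest in spirit, Gilbert et al. (2016) run fictitious play with a known preference function, and Swamy et al. (2024) score trajectories against a queue of recent ones. Carr et al. (2026) study planning with pairwise preferences over state-action pairs.

**Tools** It is known that fitting a reward to all pairs recovers the Borda score or its ranking (Jiang et al., 2011; Siththaranjan et al., 2024). We also draw on smoothed fictitious play (Fudenberg & Levine, 1995), Gaussian smoothing (Abernethy et al., 2014), and the comparison of Gaussian dynamics in Kakade et al. (2020). Our tilt adapts Feel-Good Thompson sampling (Zhang, 2022).

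## 2. Preliminaries

States lie in $\mathbb R^p$ and actions in $\mathcal A\subseteq\mathbb R^q$. From a fixed initial state, the system evolves as
$$\mathbf s_{t+1}=f(\mathbf s_t,\mathbf a_t)+\boldsymbol\omega_t,$$
where $f$ is unknown and the $\boldsymbol\omega_t\sim\mathcal N(0,\sigma^2I)$ are independent. A trajectory is $\tau=(\mathbf s_0,\mathbf a_0,\dots,\mathbf a_{H-1},\mathbf s_H)$. The policy class $\Pi$ is arbitrary. We write $\|u\|_A^2=u^\top Au$.

**Trajectory Preference** A preference function $g$ takes values in $[-1,1]$ and is antisymmetric: $g(\tau,\tau')=-g(\tau',\tau)$. Comparing $\tau$ with $\tau'$ returns $y\in[-1,1]$ with conditional mean $g(\tau,\tau')$. Binary answers and exact answers are both allowed.

The reward model is $\tau\mapsto\langle\theta,\Phi(\tau)\rangle$. The feature map $\Phi$ is known, takes values in $\mathbb R^d$, and satisfies $\|\Phi(\tau)-\Phi(\tau')\|\le1$.

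**Assumption 2.1** (Reference-Dependent Rewards). There are a known $\varepsilon\in[0,1]$ and an unknown antisymmetric $g_0$ such that $|g-g_0|\le\varepsilon$ and
$$g_0(\tau,\tau')=\langle\Phi(\tau)-\Phi(\tau'),\psi(\tau')\rangle,\qquad\|\psi(\tau')\|\le1 .$$

Thus the evaluator may use a different reward $\psi(\tau')$ for each reference trajectory. A constant $\psi$ gives differences of returns. The class also contains the skew-symmetric bilinear preferences of Fishburn (1982),
$$\langle\Phi(\tau)-\Phi(\tau'),r\rangle+\Phi(\tau)^\top A\,\Phi(\tau'),\qquad A^\top=-A,$$
which have $d(d+1)/2$ parameters. With one-hot features, it contains every preference on a finite set of outcomes, up to scale. If only $\|\psi\|\le B$ is known for some $B>1$, we divide the answers by $B$ and multiply the resulting bounds by $B$.

**Policy Preference** Let $g(\pi,\pi')$ be the mean of $g(\tau,\tau')$ over independent trajectories of $\pi$ and $\pi'$ in the true system.

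**Objective** The regret of the executed policies is
$$\mathrm{Reg}(K)=\sup_{\pi\in\Pi}\sum_{k=1}^Kg(\pi,\pi_k).$$
No policy beats the uniform mixture of $\pi_1,\dots,\pi_K$ by more than $\mathrm{Reg}(K)/K$. For differences of returns, this is the usual regret.

### 2.1. Planning with Hallucinated Inputs

**Assumption 2.2** (Calibrated Dynamics). From $\tau_0,\dots,\tau_{k-1}$, the learner computes functions $\boldsymbol\mu_k,\boldsymbol\sigma_k$. With probability at least $1-\delta$, we have $|f-\boldsymbol\mu_k|\le\beta\boldsymbol\sigma_k$ coordinate-wise, everywhere, for all $k\le K$. Moreover, every sequence of trajectories satisfies
$$\frac{\beta^2}{\sigma^2}\sum_{k=1}^K\sum_{(\mathbf s,\mathbf a)\in\tau_k}\|\boldsymbol\sigma_k(\mathbf s,\mathbf a)\|^2\le\Gamma .$$

At each $(\mathbf s,\mathbf a)$, intersect the boxes $\boldsymbol\mu_j\pm\beta\boldsymbol\sigma_j$ over $j\le k$. A hallucinated input is an extra action that chooses the mean of the next state in this intersection. Let $\mathcal M_k$ be the set of resulting, possibly history-dependent, dynamics. If an intersection is empty, keep $\mathcal M_{k-1}$. These sets decrease with $k$, and they contain $f$ when calibration holds.

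Write $x(\pi,\tilde f)$ for the mean of $\Phi(\tau)$ under policy $\pi$ and dynamics $\tilde f$. Following Curi et al. (2020), we assume a measurable planning oracle
$$\mathrm{Plan}_k(\theta)\in\arg\max_{\pi\in\Pi,\ \tilde f\in\mathcal M_k}\langle x(\pi,\tilde f),\theta\rangle .$$
When $\Phi$ is a sum of per-step features, this is ordinary planning with a Markov reward and an enlarged action space. If the transitions are known, our results hold with $\Gamma=0$ for any transition kernel.

## 3. HIP-FP: Hallucinated Inputs Preference-based Fictitious Play

Write $\Phi_j=\Phi(\tau_j)$ and $m_k=\frac1k\sum_{j=0}^{k-1}\Phi_j$.

**Algorithm 1** HIP-FP

> **Input:** $\lambda,\alpha>0$, $\gamma\ge0$, and any $\pi_0\in\Pi$. Execute $\pi_0$ to obtain $\tau_0$.
>
> **For** $k=1,\dots,K$:
> 1. Update $\mathcal M_k$ and fit $\hat\theta_k$ by (1).
> 2. Draw $\theta_k$ from the distribution $P_k$ in (2).
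> 3. Compute $(\pi_k,\tilde f_k)=\mathrm{Plan}_k(\theta_k)$. Execute $\pi_k$ to obtain $\tau_k$.
> 4. Draw $J_k$ uniformly from $\{0,\dots,k-1\}$.
> 5. Compare $\tau_k$ with $\tau_{J_k}$. Store the answer $y_k$ and $\Delta_k=\Phi_k-\Phi_{J_k}$.

**Reward Function Learning** Each comparison has weight proportional to its index:
$$\hat\theta_k=\arg\min_\theta\ \sum_{i=1}^{k-1}\frac ik\big(y_i-\langle\theta,\Delta_i\rangle\big)^2+\lambda\|\theta\|^2. \tag{1}$$
Thus $\hat\theta_k=\Lambda_k^{-1}b_k$, where
$$\Lambda_k=\lambda I+\sum_{i=1}^{k-1}\frac ik\Delta_i\Delta_i^\top,\qquad b_k=\sum_{i=1}^{k-1}\frac iky_i\Delta_i .$$

**Exploration Strategy** Define
$$R_k(\theta)=k\max_{\pi\in\Pi,\ \tilde f\in\mathcal M_k}\langle x(\pi,\tilde f)-m_k,\theta\rangle,$$
$$N_k=\mathcal N\big(\hat\theta_k,(\alpha\Lambda_k)^{-1}\big),\qquad P_k(d\theta)\propto e^{\gamma R_k(\theta)}N_k(d\theta). \tag{2}$$
For $\gamma=0$, this is a Gaussian draw, and $R_k$ is never computed. For $\gamma>0$, it favors rewards under which the planner can beat the buffer. We do not claim an efficient sampler for $\gamma>0$.

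**Replay as Fictitious Play** Set $\psi_j=\psi(\tau_j)$ and
$$\theta_k^*=\frac1k\sum_{j<k}\psi_j,\qquad S_k=\sum_{j<k}(\Phi_j-m_k)(\Phi_j-m_k)^\top .$$
The next lemma shows that $\theta_k^*$ gives the payoff against the buffer. It also solves the normal equations of the fit to all pairs, although that fit need not explain any individual pair.

**Lemma 3.1.** *For every trajectory $\tau$,*
$$\sum_{j<k}g_0(\tau,\tau_j)=k\langle\Phi(\tau)-m_k,\theta_k^*\rangle. \tag{3}$$
*Moreover,*
$$\sum_{j<i<k}(\Phi_i-\Phi_j)(\Phi_i-\Phi_j)^\top=kS_k,\qquad\sum_{j<i<k}g_0(\tau_i,\tau_j)(\Phi_i-\Phi_j)=kS_k\theta_k^*. \tag{4}$$

*Proof.* The two sides of (3) differ by a constant independent of $\tau$. Both sum to zero over $\tau=\tau_0,\dots,\tau_{k-1}$, the left side by antisymmetry. Hence the constant is zero.

The first identity in (4) is the pairwise formula for a covariance. By antisymmetry, the second sum equals $\sum_{i<k}(\Phi_i-m_k)\sum_{j<k}g_0(\tau_i,\tau_j)$. Now insert (3). □

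## 4. Theoretical Guarantees

For a sufficiently large absolute constant $C_0$, set
$$L=C_0\log(2dK/\delta),\qquad\lambda=dL+K\varepsilon^2 .$$

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, each of the following holds with probability at least $1-2\delta$, for an absolute constant $C$.*

*(a) With $\gamma=0$ and $\alpha=1/(\lambda dL^4)$,*
$$\mathrm{Reg}(K)\le C\,dL^3\Big[(d+\sqrt\Gamma)\sqrt K+\varepsilon\sqrt d\,K\Big].$$

*(b) With $\gamma=\lambda/\sqrt{K(d\lambda+\Gamma)}$ and $\alpha=2^{-15}$,*
$$\mathrm{Reg}(K)\le C\,L^{3/2}\Big[(d+\sqrt\Gamma)\sqrt K+\varepsilon\sqrt d\,K\Big].$$

Appendix A contains the complete proof.

*Proof sketch.* By (3), it suffices to bound $R_K(\theta_K^*)$. We track the smoothed quantity
$$\Psi_k=\gamma^{-1}\log\mathbb E_{N_k}e^{\gamma R_k}\quad(\gamma>0),\qquad\Psi_k=\mathbb E_{N_k}R_k\quad(\gamma=0). \tag{5}$$
Its gradient in $\hat\theta_k$ is $k$ times the centered mean feature of the current randomized policy, up to errors in the dynamics.

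Split the residual of a new comparison into its mean over the buffer and a centered part. On average, the centered part moves the fit by approximately $(\psi_k-\theta_k^*)/k$. To first order, this changes $\Psi_k$ by the preference of the current randomized policy over itself, which is zero.

The mean part is a bias, and we show that its squares sum to at most $C\lambda L$. For $\gamma=0$, a wide perturbation makes its total effect a small fraction of the bound on $\Psi_k$. For $\gamma>0$, log-convexity lets the shrinking covariance absorb it. Shrinking $\mathcal M_k$ can only decrease the potential. □

**Gaussian Process Model** Let $\mathcal A$ be compact. Write $\mathbf z_t=(\mathrm{clip}(\mathbf s_t),\mathbf a_t)$, where $\mathrm{clip}$ projects onto a fixed compact box. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathsf k(\mathbf z,\mathbf z')=e^{-\|\mathbf z-\mathbf z'\|^2/2}$.

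**Theorem 4.2.** *Suppose that each coordinate of $f$ is a function of $\mathbf z$ with $\mathcal H$-norm at most $B$, and that*
$$g(\tau,\tau')=\frac1H\sum_{t<H}\big(r(\mathbf z_t)-r(\mathbf z'_t)\big)+\frac1{H^2}\sum_{t,t'<H}c(\mathbf z_t,\mathbf z'_{t'}),$$
*where $c$ is antisymmetric and $\|r\|_{\mathcal H},\|c\|_{\mathcal H\otimes\mathcal H}\le1/4$. With a GP dynamics model and suitable per-step features, each version of HIP-FP satisfies*
$$\mathrm{Reg}(K)\le\sqrt{HK}\ \mathrm{polylog}(HK/\delta)$$
*with probability at least $1-2\delta$. The polylogarithmic factor depends on $p,q,\sigma,B$ and the domain.*

The case $c=0$ is the preference model of Zhang & Ramponi (2023), normalized by $H$. Their stated bound allows sub-Gaussian noise, but contains a factor exponential in $H$.

## 5. Lower Bound and Design Choices

The standard hypercube argument for linear bandits (Dani et al., 2008) shows that the term $d\sqrt K$ cannot be improved. Appendix B proves both propositions of this section.

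**Proposition 5.1.** *Let $K\ge d^2$. For every learner making one comparison per episode, there is an instance with known dynamics, $\varepsilon=0$ and constant $\psi$ on which $\mathbb E\,\mathrm{Reg}(K)\ge\frac3{64}d\sqrt K$.*

Weighted replay gives each pair of outcomes a weight proportional to the product of their frequencies. No other weighting lets a fitted reward certify an equilibrium.

**Proposition 5.2.** *Let $\mu$ have full support on $n\ge3$ outcomes, and let $c_{ij}=c_{ji}>0$. For an antisymmetric matrix $g$, let $\hat r$ minimize $\sum_{i<j}c_{ij}(g_{ij}-r_i+r_j)^2$. The following are equivalent:*

1. *For every $g$, if $\mu$ maximizes the expectation of $\hat r$, then $\mu$ is a von Neumann winner.*
2. *The weights $c_{ij}$, $i\ne j$, are proportional to $\mu_i\mu_j$.*

**The reward must be explored** Take $H=1$, known dynamics, exact answers, and three equidistant actions. Assign the rewards $0,\frac12,1$ in uniformly random order. Comparisons are uninformative until two distinct actions $a,b$ have been played.

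The kernel fit is then a nonzero multiple of $\mathsf k(\cdot,a)-\mathsf k(\cdot,b)$. It is positive at one of these actions and zero at the third. A learner that maximizes the fit therefore never tries the third action. With probability at least $1/3$, its regret is at least $K/2$.

Thus HIP-RL, run with the GP mean as its reward, can have linear regret. Its published analysis sums uncertainties along trajectories of the optimal policy, which the learner need not visit.

## 6. Conclusion and Future Work

A reward model does not have to represent preferences in order to optimize them. With uniform replay and linear weights, it estimates the payoff against the learner's own past. This is enough to find a von Neumann winner in an unknown continuous system.

Several questions remain. The version with one planner call loses a factor $d$ against the tilted version, and we do not know whether this is necessary. Our analysis assumes exact planning and, for unknown dynamics, Gaussian noise. It does not cover the unweighted or logistic losses. We have not evaluated the algorithm experimentally.

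## A. Proof of Theorem 4.1

Throughout, $C$ denotes absolute constants that may change between lines and do not depend on $C_0$.

Let $\mathcal F_k$ be the history before $\theta_k$ is drawn. Let $\mathcal G_k$ be the history after $\tau_k$ is observed and before $J_k$ is drawn. Define
$$\nu_k=\hat\theta_k-\theta_k^*,\qquad\phi_k=\Phi_k-m_k,\qquad a_k=\Lambda_k^{-1}\Delta_k,\qquad w_k=\|\Delta_k\|_{\Lambda_k^{-1}}\le1 .$$
Given $\mathcal G_k$, the vector $\Delta_k$ has mean $\phi_k$ and covariance $S_k/k$.

For $(\pi,\tilde f)=\mathrm{Plan}_k(\theta)$, put $\xi_k(\theta)=x(\pi,\tilde f)-m_k$. The function $R_k$ is convex and $k$-Lipschitz, with gradient $k\xi_k$ almost everywhere. With expectations over $\theta\sim P_k$, define
$$\bar\xi_k=\mathbb E\,\xi_k,\qquad v_k^2=\mathbb E\|\xi_k\|^2_{\Lambda_k^{-1}},$$
$$\rho_k^2=\mathbb E\|x(\pi,\tilde f)-x(\pi,f)\|^2,\qquad\zeta_k^2=\mathbb E\|\theta-\hat\theta_k\|^2_{\Lambda_k}.$$
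Then $\bar\phi_k=\mathbb E[\phi_k\mid\mathcal F_k]$ satisfies $\|\bar\xi_k-\bar\phi_k\|\le\rho_k$. Finally, set
$$W=L(d+\Gamma/\lambda),\qquad U=\sqrt{\lambda WK},\qquad D_k=\sum_{j<k}\big(x(\pi_j,f)-\Phi_j\big).$$

We use the standard fact that increasing a Gaussian covariance cannot decrease the expectation of a convex function.

**Lemma A.1** (Freedman-type inequality). *Let $X_1,\dots,X_K$ be adapted, with $|X_k|\le b$, and let $\mathbb E_k$ condition on the past. Fix $0<t\le1/b$. With probability at least $1-e^{-\ell}$, for all $n$,*
$$\sum_{k\le n}(X_k-\mathbb E_kX_k)\le t\sum_{k\le n}\mathbb E_kX_k^2+\ell/t .$$
*Consequently, each of the following holds with probability at least $1-e^{-L}$:*

*(i) The left side is at most $2b\sqrt{KL}$ for all $n$.*

*(ii) If $X_k\ge0$, then $\sum_k\mathbb E_kX_k\le2\sum_kX_k+4bL$.*

*Proof.* Use $e^x\le1+x+x^2$ for $|x|\le1$ and Ville's inequality for nonnegative supermartingales. For (i), take $t=\sqrt{L/K}/b$; the claim is trivial if $L>K$. For (ii), use $-X_k$ and $t=1/(2b)$. □

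Applying (i) to both signs of each coordinate gives
$$\|D_k\|\le2\sqrt{dKL}\le2\sqrt{\lambda K}\qquad(k\le K). \tag{6}$$

**Lemma A.2.** *With probability at least $1-\delta/2$, for all $k\le K$ and all $v\in\mathbb R^d$,*
$$S_k\preceq2\Lambda_k,\qquad\|(\Lambda_k-S_k)v\|_{\Lambda_k^{-1}}\le2\sqrt\lambda\|v\|,\qquad\|\nu_k\|_{\Lambda_k}\le4\sqrt\lambda. \tag{7}$$
*In particular, $\|\nu_k\|\le4$ and $\|\hat\theta_k\|\le5$.*

*Proof.* Fix $k$ and unit vectors $u,v$. Put
$$\bar\Lambda=\lambda I+S_k,\qquad\bar b=\frac1k\sum_{j<i<k}g(\tau_i,\tau_j)(\Phi_i-\Phi_j).$$
For $1\le i<k$, let $X_i=\frac ik\langle u,\Delta_i\rangle c_i$, where either $c_i=\langle v,\Delta_i\rangle$ throughout or $c_i=y_i$ throughout. Center $X_i$ given $\mathcal G_i$. By (4), the centered sums are $u^\top(\Lambda_k-\bar\Lambda)v$ and $u^\top(b_k-\bar b)$. Also $|X_i|\le1$ and $\sum_i\mathbb E[X_i^2\mid\mathcal G_i]\le\|u\|_{S_k}^2$.

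Apply Lemma A.1 with $\ell=\lambda/128$. Take a union bound over $k$, both signs, both choices of $c_i$, all powers of two $t\in[1/(16\sqrt{K+1}),1/8]$, and all $u,v$ in a $1/(4K)$-net of the sphere. There are at most $(CK)^{2d+2}$ events, so the total failure probability is at most $\delta/2$.

Choose $t\in(t_0/2,t_0]$, where $t_0=\sqrt\lambda/(8\|u\|_{\bar\Lambda})$. On the net, both centered sums are then at most $\frac14\sqrt\lambda\|u\|_{\bar\Lambda}$ in absolute value. Rounding to the net changes each sum by at most $1$, and increases $\|u\|_{\bar\Lambda}$ by a factor of at most $3/2$. Since $\lambda\ge8$, all unit vectors satisfy
$$|u^\top(\Lambda_k-\bar\Lambda)v|,\ |u^\top(b_k-\bar b)|\le\tfrac12\sqrt\lambda\|u\|_{\bar\Lambda}.$$
Taking $v=u$ gives $\bar\Lambda\preceq2\Lambda_k$. The first two claims follow, using $\|\lambda v\|_{\Lambda_k^{-1}}\le\sqrt\lambda\|v\|$.

By (4) and Cauchy–Schwarz,
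$$|u^\top(\bar b-S_k\theta_k^*)|\le\varepsilon\sqrt{k/2}\,\|u\|_{S_k}\le\sqrt\lambda\|u\|_{\Lambda_k}.$$
The third claim now follows from
$$\Lambda_k\nu_k=(b_k-\bar b)+(\bar b-S_k\theta_k^*)-(\Lambda_k-S_k)\theta_k^*.\qquad□$$

Counting (6), we use at most $2d+10$ further events, each with failure probability $e^{-L}$. All statements below hold on their intersection with calibration and (7). This intersection has probability at least $1-2\delta$.

Calibration up to time $k$, and (6) and (7) at time $k$, are $\mathcal F_k$-measurable. When a variable is bounded only under these conditions, we apply Lemma A.1 to its product with their indicator.

**Lemma A.3.** *With sums over $k\le K$,*
$$\sum_k\big(w_k^2+\mathbb E[w_k^2\mid\mathcal G_k]\big)\le CdL,\qquad\sum_k\Big(v_k^2+\|\phi_k\|^2_{\Lambda_k^{-1}}+\frac{\rho_k^2}\lambda\Big)\le CW .$$

*Proof.* The matrices $V_k=k\Lambda_k$ satisfy $V_{k+1}\succeq V_k+k\Delta_k\Delta_k^\top$. Hence $\det V_{k+1}\ge(1+w_k^2)\det V_k$. Since $V_1=\lambda I$ and $V_{K+1}\preceq\lambda(K+1)^2I$, we get $\sum_kw_k^2\le4d\log(K+1)$. By Lemma A.1(ii), the conditional means of $w_k^2$, given either $\mathcal F_k$ or $\mathcal G_k$, sum to at most $CdL$.

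For $\tilde f\in\mathcal M_k$, we have $|f-\tilde f|\le2\beta\boldsymbol\sigma_k$. The features have diameter at most one, so $\|x(\pi,\tilde f)-x(\pi,f)\|$ is at most the total variation distance between the trajectory laws. Pinsker's inequality and the chain rule for relative entropy give
$$\rho_k^2\le\frac{\beta^2}{\sigma^2}\,\mathbb E\Big[\sum_{(\mathbf s,\mathbf a)\in\tau_k}\|\boldsymbol\sigma_k(\mathbf s,\mathbf a)\|^2\ \Big|\ \mathcal F_k\Big].$$
Lemma A.1(ii) with $b=\Gamma$ yields $\sum_k\rho_k^2\le C\Gamma L$. Finally, Jensen's inequality gives
$$\|\phi_k\|^2_{\Lambda_k^{-1}}\le\mathbb E[w_k^2\mid\mathcal G_k],\qquad v_k^2\le2\,\mathbb E[w_k^2\mid\mathcal F_k]+2\rho_k^2/\lambda.\qquad□$$

We next describe a single update. Define the residual and its two parts by
$$e_k=y_k-\langle\Delta_k,\hat\theta_k\rangle,\qquad\bar e_k=\mathbb E[e_k\mid\mathcal G_k],\qquad\tilde e_k=e_k-\bar e_k .$$
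Then $|e_k|\le6$ and $|\tilde e_k|\le12$. Adding the new comparison without rescaling the weights would give
$$\Lambda_k^+=\Lambda_k+\Delta_k\Delta_k^\top,\qquad\theta_k^+=(\Lambda_k^+)^{-1}(b_k+y_k\Delta_k)=\hat\theta_k+\frac{e_k}{1+w_k^2}a_k .$$
Put $\chi_k=\psi_k-\theta_k^*$, so that $\theta_{k+1}^*=\theta_k^*+\chi_k/(k+1)$.

**Lemma A.4.** *We have*
$$\tfrac k{k+1}\Lambda_k^+\preceq\Lambda_{k+1}\preceq\Lambda_k^+,\qquad\|\theta_k^+-\hat\theta_{k+1}\|_{\Lambda_{k+1}}\le C\sqrt\lambda/k, \tag{8}$$
$$|\bar e_k+\langle\phi_k,\nu_k\rangle|\le\varepsilon,\qquad\big\|k\,\mathbb E[\tilde e_k\Delta_k\mid\mathcal G_k]-\Lambda_k\chi_k\big\|_{\Lambda_k^{-1}}\le C\sqrt\lambda. \tag{9}$$

*Proof.* The definitions give $(k+1)\Lambda_{k+1}=k\Lambda_k^++\lambda I$ and $(k+1)b_{k+1}=k\Lambda_k^+\theta_k^+$. Therefore
$$\theta_k^+-\hat\theta_{k+1}=\tfrac\lambda{k+1}\Lambda_{k+1}^{-1}\theta_k^+ .$$
Since $\|\theta_k^+\|\le11$, this proves (8). The first part of (9) follows from (3).

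By antisymmetry, $g_0(\tau_k,\tau_{J_k})=\langle\Delta_k,\psi_k\rangle$. Taking covariances over $J_k$ gives
$$k\,\mathbb E[\tilde e_k\Delta_k\mid\mathcal G_k]=S_k(\psi_k-\hat\theta_k)+n_k,$$
where the contribution $n_k$ of $g-g_0$ satisfies $|\langle n_k,u\rangle|\le\varepsilon\sqrt k\|u\|_{S_k}$ for all $u$. Thus $\|n_k\|_{\Lambda_k^{-1}}\le\sqrt{2\lambda}$. To finish, apply (7) to
$$S_k(\psi_k-\hat\theta_k)=\Lambda_k\chi_k-\Lambda_k\nu_k-(\Lambda_k-S_k)(\psi_k-\hat\theta_k).\qquad□$$

**Lemma A.5.** $\sum_{k<K}\bar e_k^2\le C\lambda L$.

*Proof.* Let $Q_k=\|\nu_k\|^2_{\Lambda_k}$, $u_k=\langle\Delta_k,\nu_k\rangle$, and $Y_k=u_k^2+2e_ku_k$. By (7) and (8),
$$Q_{k+1}\le\|\theta_k^+-\theta_{k+1}^*\|^2_{\Lambda_k^+}+C\lambda/k .$$
Since $\Lambda_k^+a_k=(1+w_k^2)\Delta_k$, the squared norm equals
$$Q_k+Y_k+\frac{e_k^2w_k^2}{1+w_k^2}-\frac{2\nu_k^\top\Lambda_k\chi_k+2(u_k+e_k)\langle\Delta_k,\chi_k\rangle}{k+1}+\frac{\|\chi_k\|^2_{\Lambda_k^+}}{(k+1)^2}.$$
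Using $\Lambda_k^+\preceq(\lambda+k)I$, we obtain
$$Q_{k+1}\le Q_k+Y_k-\tfrac2k\nu_k^\top\Lambda_k\chi_k+Cw_k^2+C\lambda/k. \tag{10}$$

Given $\mathcal G_k$, the variable $u_k$ has mean $\bar u_k=\langle\phi_k,\nu_k\rangle$ and variance $\|\nu_k\|_{S_k}^2/k\le32\lambda/k$. By (9), we have $\bar u_k^2+2\bar e_k\bar u_k\le\varepsilon^2-\bar e_k^2$. Also $\varepsilon^2\le\lambda/k$. The second part of (9) therefore gives
$$\mathbb E[Y_k\mid\mathcal G_k]\le-\bar e_k^2+\tfrac2k\nu_k^\top\Lambda_k\chi_k+C\lambda/k .$$
Moreover, $|Y_k|\le16|u_k|\le64$, so $\mathbb E[Y_k^2\mid\mathcal G_k]\le512\,\bar e_k^2+C\lambda/k$.

Sum (10), and apply Lemma A.1 to $Y_k$ with $t=2^{-10}$. This gives
$$0\le Q_K\le Q_1-\tfrac12\sum_{k<K}\bar e_k^2+C\lambda L .$$
Since $Q_1\le\lambda$, the claim follows. □

The next lemma expresses that a policy does not beat itself. Define
$$h_k=k\langle\bar\xi_k,a_k\rangle,\qquad T_k=\mathbb E[\tilde e_kh_k\mid\mathcal G_k],\qquad G_k=\frac1k\sum_{j<k}g_0(\tau_k,\tau_j).$$
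By (3) and antisymmetry, $G_k=\langle\phi_k,\theta_k^*\rangle=\langle\phi_k,\psi_k\rangle$. Put $\bar G_k=\mathbb E[G_k\mid\mathcal F_k]$.

**Lemma A.6.** *For all $n\le K$, we have $\sum_{k\le n}T_k\le CU$.*

*Proof.* By (9),
$$T_k\le\langle\bar\phi_k,\chi_k\rangle+2\rho_k+C\sqrt\lambda\,v_k .$$
Let $\tau'$ be an independent copy of $\tau_k$ given $\mathcal F_k$. Then
$$\langle\Phi(\tau')-m_k,\psi_k\rangle=g_0(\tau',\tau_k)+G_k .$$
The term $g_0(\tau',\tau_k)$ has conditional mean zero by antisymmetry. Hence
$$\mathbb E[\langle\bar\phi_k,\psi_k\rangle\mid\mathcal F_k]=\bar G_k=\langle\bar\phi_k,\theta_k^*\rangle .$$
So $\langle\bar\phi_k,\chi_k\rangle$ is a martingale difference bounded by $2$. Apply Lemma A.1(i) to it. Bound the other two terms by Cauchy–Schwarz and Lemma A.3. □

Let $N_k^+=\mathcal N(\theta_k^+,(\alpha\Lambda_k^+)^{-1})$. Define $\Psi_k^+$ by (5), with $N_k^+$ in place of $N_k$ and the same function $R_k$. We bound the steps $\Psi_k^+\to\Psi_{k+1}$ and $\Psi_k\to\Psi_k^+$ separately.

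For $\theta\sim P_k$ and $z=\theta-\hat\theta_k$, integration by parts gives
$$\alpha\,\mathbb Ez=\gamma k\Lambda_k^{-1}\bar\xi_k,\qquad\alpha\zeta_k^2=d+\gamma k\,\mathbb E\langle\xi_k,z\rangle. \tag{11}$$
The last expectation is at most $v_k\zeta_k$, so
$$\zeta_k\le\sqrt{d/\alpha}+\gamma kv_k/\alpha. \tag{12}$$

**Lemma A.7.** *For $0\le n<K$,*
$$\Psi_1+\sum_{k=1}^n(\Psi_{k+1}-\Psi_k^+)\le C\Big(U+\sqrt{dWK/\alpha}+\gamma KW/\alpha\Big).$$

*Proof.* For $\theta=\hat\theta_{k+1}+z$, put $\theta'=\theta_k^++\frac k{k+1}z$. If $\theta\sim N_{k+1}$, then $\theta'$ has the mean of $N_k^+$ and, by (8), a smaller covariance. For $\gamma>0$, convexity gives
$$e^{\gamma\Psi_k^+}\ge\mathbb E_{N_{k+1}}e^{\gamma R_k(\theta')}=e^{\gamma\Psi_{k+1}}\,\mathbb E_{P_{k+1}}e^{\gamma(R_k(\theta')-R_{k+1}(\theta))}.$$
By Jensen's inequality,
$$\Psi_{k+1}-\Psi_k^+\le\mathbb E_{P_{k+1}}\big[R_{k+1}(\theta)-R_k(\theta')\big].$$
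For $\gamma=0$, the same bound follows directly from the convexity of $R_k$.

Write $\xi=\xi_{k+1}(\theta)$. Since $\mathcal M_{k+1}\subseteq\mathcal M_k$, the maximizer for $R_{k+1}(\theta)$ is feasible for $R_k(\theta')$. Using $m_{k+1}-m_k=\phi_k/(k+1)$, we get
$$R_{k+1}(\theta)-R_k(\theta')\le\langle\xi,\theta+k(\theta-\theta')\rangle-\tfrac k{k+1}\langle\phi_k,\theta'\rangle .$$
By (7) and (8), both $\theta+k(\theta-\theta')$ and $\theta'$ lie within $C(\sqrt\lambda+\|z\|_{\Lambda_{k+1}})$ of $\theta_{k+1}^*$ in the $\Lambda_{k+1}$-norm. Also, by (3),
$$\langle\bar\xi_{k+1},\theta_{k+1}^*\rangle\le\bar G_{k+1}+\rho_{k+1},\qquad\tfrac k{k+1}\langle\phi_k,\theta_{k+1}^*\rangle=\langle\Phi_k-m_{k+1},\theta_{k+1}^*\rangle=\tfrac k{k+1}G_k .$$
Since $\Lambda_{k+1}\succeq\Lambda_k/2$, it follows that
$$\Psi_{k+1}-\Psi_k^+\le\bar G_{k+1}-G_k+\tfrac1k+\rho_{k+1}+C\big(v_{k+1}+\|\phi_k\|_{\Lambda_k^{-1}}\big)\big(\sqrt\lambda+\zeta_{k+1}\big).$$

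By Lemma A.1(i), $\sum_{k\le n}(\bar G_{k+1}-G_k)\le2+2\sqrt{KL}$. Since $\hat\theta_1=0$, Jensen's inequality gives $\Psi_1\le\mathbb E_{P_1}R_1\le v_1\zeta_1$. Sum the remaining terms using (12), Cauchy–Schwarz and Lemma A.3. □

### A.1. The Gaussian Perturbation

**Lemma A.8.** *Let $Z\sim\mathcal N(0,I)$, and let $F\ge0$ satisfy $\mathbb EF(Z)^2\le e^L$. Put $\bar F(u)=\mathbb EF(u+Z)$. For $\|u\|\le L^{-1/2}$,*
$$|\langle\nabla\bar F(0),u\rangle|\le C\sqrt L\,\|u\|\,(\bar F(0)+1),$$
$$\bar F(u)\le\bar F(0)+\langle\nabla\bar F(0),u\rangle+CL\|u\|^2(\bar F(0)+1).$$

*Proof.* Let $s=\|u\|>0$ and $Z_1=\langle u,Z\rangle/s$. Then $\langle\nabla\bar F(0),u\rangle=s\,\mathbb E[F(Z)Z_1]$, and
$$\bar F(u)=\mathbb E\big[F(Z)e^{sZ_1-s^2/2}\big]\le\mathbb E\big[F(Z)(1+sZ_1+s^2Z_1^2e^{s|Z_1|})\big].$$
On $\{|Z_1|\le2\sqrt L\}$, we have $Z_1^2e^{s|Z_1|}\le CL$. For the complement, let $Y$ be $|Z_1|$ or $Z_1^2e^{|Z_1|}$. Hölder's inequality gives
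$$\mathbb E\big[F(Z)Y\mathbf 1\{|Z_1|>2\sqrt L\}\big]\le e^{L/2}(\mathbb EY^4)^{1/4}(2e^{-2L})^{1/4}\le C.\qquad□$$

**Lemma A.9.** *With the parameters of part (a), $R_K(\theta_K^*)\le CdL^2U$.*

*Proof.* Let $\kappa=\sqrt{\alpha L}$ and $M=C_1dL^2U$, where the constant $C_1\ge11$ is fixed below. We show by induction that $\Psi_k\le M$.

Each $(\pi_j,f)$ is feasible for $R_k$. Averaging over $j<k$ shows that
$$F_k(\theta):=R_k(\theta)-\langle D_k,\theta\rangle\ge0 .$$
Put $F(Z)=F_k(\hat\theta_k+(\alpha\Lambda_k)^{-1/2}Z)$. Since $F_k(\theta)\le2K\|\theta\|$, we have $\mathbb EF(Z)^2\le4K^2(25+d^2L^4)\le e^L$. Thus Lemma A.8 applies.

Suppose that $\Psi_k\le M$. By (6), $\bar F(0)+1\le2M$. Shifting the mean by $ta_k$, with $|t|\le6$, corresponds to $\|u\|=|t|\sqrt\alpha\,w_k\le L^{-1/2}$. The derivative along $a_k$ is $h_k-\langle D_k,a_k\rangle$, and $|\langle D_k,a_k\rangle|\le2\sqrt K\,w_k\le\kappa Mw_k$. Hence
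$$|h_k|\le C\kappa Mw_k .$$
Enlarge the covariance of $N_k^+$ to that of $N_k$, and apply the second part of Lemma A.8:
$$\Psi_k^+-\Psi_k\le\frac{e_kh_k}{1+w_k^2}+C\kappa^2Mw_k^2\le\tilde e_kh_k+C\kappa M\big(|\bar e_k|w_k+w_k^2\big). \tag{13}$$

Apply Lemma A.1, with a constant $t$, to $\tilde e_kh_k\mathbf 1\{\Psi_k\le M\}/(\kappa M)$. This variable is bounded by $Cw_k$. Whenever $\Psi_1,\dots,\Psi_n\le M$, Lemma A.3 then gives
$$\sum_{k\le n}(\tilde e_kh_k-T_k)\le C\kappa M\,dL .$$
Lemmas A.3 and A.5 give $\sum_{k<K}(|\bar e_k|w_k+w_k^2)\le CL\sqrt{\lambda d}$.

Now $\kappa L\sqrt{\lambda d}=L^{-1/2}$ and $\sqrt{dWK/\alpha}=dL^2U$. Summing (13) and using Lemmas A.6 and A.7 yields
$$\Psi_{n+1}\le CdL^2U+CM/\sqrt L,$$
where $C$ does not depend on $C_1$. This includes the base case $n=0$. Choose $C_1\ge2C$, and choose $C_0$ so that $C/\sqrt L\le1/2$. Then $\Psi_{n+1}\le M$, which completes the induction.

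Finally, take $k=K$ and $u=-(\alpha\Lambda_K)^{1/2}\nu_K$. Its norm is at most $4\sqrt{\alpha\lambda}\le L^{-1/2}$. Jensen's inequality and Lemma A.8 give $F_K(\theta_K^*)\le\bar F(u)\le CM$. Adding $\langle D_K,\theta_K^*\rangle\le2U$ proves the claim. □

### A.2. The Tilted Perturbation

**Lemma A.10.** *If $|b|\le1$ and $t=t_1-t_2$, then*
$$\exp(bt-24t^2)\le1+b\big(t_1\mathbf 1\{|t_1|\le\tfrac14\}-t_2\big)+100t_2^2 .$$

*Proof.* There are three cases.

- If $|t_2|>1/8$, the left side is at most $e^{1/96}<2$. The right side is at least $\frac34+92t_2^2>2$.
- If $|t_2|\le1/8$ and $|t_1|\le1/4$, use $e^{x-x^2}\le1+x$ with $x=bt\in[-\frac38,\frac38]$.
- If $|t_2|\le1/8$ and $|t_1|>1/4$, then $|t|>1/8$. The left side is at most $e^{-1/4}<7/8$, and the right side is at least $7/8$. □

**Lemma A.11.** *With the parameters of part (b), $R_K(\theta_K^*)\le C\sqrt L\,U$.*

*Proof.* Fix $k$. For $z=\theta-\hat\theta_k$, put
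$$t=12\alpha\langle\Delta_k,z\rangle,\qquad\Xi(z)=\exp\big(\tilde e_kt/12-24t^2\big),\qquad A_k=\mathbb E_{P_k}\Xi .$$
Let $c=6912\alpha\le1/4$. The distribution $N^\circ\propto\Xi\,N_k$ is Gaussian, with mean and covariance
$$\hat\theta_k+\frac{\tilde e_k}{1+cw_k^2}a_k,\qquad\frac1\alpha\Big(\Lambda_k^{-1}-\frac c{1+cw_k^2}a_ka_k^\top\Big).$$
It is therefore the law of $\theta+Xa_k$, where $\theta\sim N_k^+$ and $X\sim\mathcal N(m,s^2)$ are independent, and
$$m=\frac{\tilde e_k}{1+cw_k^2}-\frac{e_k}{1+w_k^2},\qquad s^2=\frac1\alpha\Big(\frac1{1+w_k^2}-\frac c{1+cw_k^2}\Big)\ge\frac1{4\alpha}.$$
Note that $|m|\le|\bar e_k|+9w_k^2$.

Fix $\theta$, and let $\ell$ be a subgradient of $x\mapsto\gamma R_k(\theta+xa_k)$ at zero. Then
$$\mathbb E_Xe^{\gamma R_k(\theta+Xa_k)}\ge e^{\gamma R_k(\theta)+\ell m+\ell^2s^2/2}\ge e^{\gamma R_k(\theta)-2\alpha m^2}.$$
Averaging over $\theta\sim N_k^+$ gives
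$$e^{\gamma\Psi_k^+-2\alpha m^2}\le\mathbb E_{N^\circ}e^{\gamma R_k}=\frac{e^{\gamma\Psi_k}A_k}{\mathbb E_{N_k}\Xi}.$$
By Jensen's inequality, $\mathbb E_{N_k}\Xi\ge e^{-cw_k^2/2}$. Hence
$$\gamma(\Psi_k^+-\Psi_k)\le\log A_k+C(\bar e_k^2+w_k^2). \tag{14}$$

Apply Lemma A.10 with
$$b=\tilde e_k/12,\qquad t_1=12\alpha\langle\phi_k,z\rangle,\qquad t_2=12\alpha\langle\Phi_{J_k}-m_k,z\rangle .$$
Fix $z$ and condition on $\mathcal G_k$. The term involving $t_1$ has mean zero, because $\tilde e_k$ is centered. The term $-bt_2$ has mean $\alpha\langle\mathbb E[\tilde e_k\Delta_k\mid\mathcal G_k],z\rangle$. The mean of $t_2^2$ is $144\alpha^2\|z\|^2_{S_k}/k$. Integrating over $P_k$ and using (7) and (11) gives
$$\mathbb E[A_k\mid\mathcal G_k]\le1+\gamma T_k+C\zeta_k^2/k .$$

The products of the ratios $A_k/\mathbb E[A_k\mid\mathcal G_k]$ form a positive martingale with mean one. So, with probability at least $1-e^{-L}$,
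$$\sum_{k<K}\log A_k\le L+\gamma\sum_{k<K}T_k+C\sum_{k<K}\frac{\zeta_k^2}k\le C\big(dL+\gamma U+\gamma^2KW\big).$$
The last step uses (12) and Lemmas A.3 and A.6. Combine this with (14) and Lemmas A.3, A.5 and A.7. Since $\gamma=\sqrt{\lambda L/(KW)}$, we get
$$\Psi_K\le C\big(\lambda L/\gamma+U+\gamma KW\big)\le C\sqrt L\,U .$$

Finally, let $\xi=\xi_K(\theta_K^*)$. We have $R_K(\theta)\ge K\langle\xi,\theta\rangle$ for every $\theta$. The Gaussian moment generating function therefore gives
$$\Psi_K\ge K\langle\xi,\hat\theta_K\rangle+\frac{\gamma K^2}{2\alpha}\|\xi\|^2_{\Lambda_K^{-1}}\ge R_K(\theta_K^*)-\frac\alpha{2\gamma}\|\nu_K\|^2_{\Lambda_K}.$$
By (7), the subtracted term is at most $\lambda/\gamma\le U$. □

### A.3. Completing the Proof

*Proof of Theorem 4.1.* Fix $\pi\in\Pi$. Shifting the episode indices and replacing $g$ by $g_0$ gives
$$\sum_{k=1}^Kg(\pi,\pi_k)\le2+K\varepsilon+\sum_{j=0}^{K-1}g_0(\pi,\pi_j).$$
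By antisymmetry, $g_0(\tau,\tau')=\langle\Phi(\tau)-\Phi(\tau'),\psi(\tau)\rangle$. Together with (3), this yields
$$\sum_{j<K}g_0(\pi,\pi_j)=K\langle x(\pi,f)-m_K,\theta_K^*\rangle-\big\langle D_K,\mathbb E_{\tau\sim\pi}\psi(\tau)\big\rangle .$$
Since $f\in\mathcal M_K$, the right side is at most $R_K(\theta_K^*)+\|D_K\|$, uniformly in $\pi$. By (6) and $K\varepsilon\le\sqrt{\lambda K}$, we conclude that
$$\mathrm{Reg}(K)\le R_K(\theta_K^*)+CU .$$
Both claims follow from Lemmas A.9 and A.11, because
$$U=\sqrt{L(d\lambda+\Gamma)K}\le L\big[(d+\sqrt\Gamma)\sqrt K+\varepsilon\sqrt d\,K\big].\qquad□$$

## B. Remaining Proofs

*Proof of Theorem 4.2.* Let $\mathcal I_n$ be the maximum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $n$ points in the domain. We use three published facts about GP regression with noise variance $\sigma^2$.

- On a compact domain, $\mathcal I_n=\mathcal O(\log^{p+q+1}n)$ (Srinivas et al., 2010).
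- The posterior variances at $n$ successively observed points sum to at most $2\mathcal I_n/\log(1+\sigma^{-2})$ (Srinivas et al., 2010).
- The posterior mean and standard deviation are calibrated with $\beta=B+\sqrt{2\mathcal I_{KH}+2\log(p/\delta)}$ (Abbasi-Yadkori, 2012, with a union bound over coordinates).

Apply the second fact to the point of largest variance in each episode. Additional observations only reduce variances, so Assumption 2.2 holds with
$$\Gamma=\frac{2\beta^2pH\,\mathcal I_K}{\sigma^2\log(1+\sigma^{-2})}=H\,\mathrm{polylog}(HK/\delta).$$

The kernel has the unit-norm feature map $\varphi_{\mathbf n}(\mathbf z)=e^{-\|\mathbf z\|^2/2}\mathbf z^{\mathbf n}/\sqrt{\mathbf n!}$, indexed by multi-indices $\mathbf n$. Let $\mathsf P$ keep the coordinates of total degree at most $N$. Then
$$\|\varphi(\mathbf z)-\mathsf P\varphi(\mathbf z)\|^2=\Pr\big[\mathrm{Poisson}(\|\mathbf z\|^2)>N\big]\le e^{\|\mathbf z\|^2}2^{-N}.$$
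Some $N=\mathcal O(\log K)$ makes this at most $1/K$ on the domain. The number of retained coordinates is $d\le(N+1)^{p+q}$.

Put $\Phi(\tau)=\frac1{2H}\sum_{t<H}\mathsf P\varphi(\mathbf z_t)$, so that $\|\Phi\|\le1/2$. Write $c(\mathbf z,\mathbf z')=\langle\varphi(\mathbf z),A\varphi(\mathbf z')\rangle$, where $A$ is skew-symmetric and $\|A\|\le1/4$. Replacing $\varphi$ by $\mathsf P\varphi$ in $g$ gives an antisymmetric $g_0$ with $|g-g_0|\le K^{-1/2}$. It has the form in Assumption 2.1, with
$$\psi(\tau')=2\mathsf Pr+4\mathsf PA\Phi(\tau'),\qquad\|\psi(\tau')\|\le1 .$$
Apply Theorem 4.1 with $\varepsilon=K^{-1/2}$. □

*Proof of Proposition 5.1.* Take $H=1$, $\mathcal A=\{\pm1\}^d$ and $\Phi=\mathbf a/(2\sqrt d)$. Draw $s$ uniformly from $\{\pm1\}^d$, and put $\psi=\frac18\sqrt{d/K}\,s$. Answers lie in $\{\pm1\}$, and their means lie in $[-\frac18,\frac18]$.

Flipping $s_i$ changes the mean of any answer by at most $1/(4\sqrt K)$. The relative entropy between the two laws of the history is therefore at most $1/8$, and their total variation distance is at most $1/4$.

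Hence each coordinate of each action differs from the corresponding coordinate of $s$ with probability at least $3/8$. Each such error costs $1/(8\sqrt K)$ against the action $s$. Summing over the $dK$ coordinates gives the bound on average over $s$, and thus for some $s$. □

*Proof of Proposition 5.2.* Since $\mu$ has full support, it maximizes the expectation of $\hat r$ exactly when $\hat r$ is constant. By the normal equations, this means $\sum_jc_{ij}g_{ij}=0$ for all $i$. Since $\mu^\top g\mu=0$, the distribution $\mu$ is a von Neumann winner exactly when $g\mu=0$. These conditions coincide when $c_{ij}\propto\mu_i\mu_j$.

Conversely, fix distinct $i,j,l$. Let $g$ be supported on this triangle, with $g_{ij},g_{jl},g_{li}$ proportional to $1/c_{ij},1/c_{jl},1/c_{li}$. The fit is then constant. The first condition of the proposition forces $(g\mu)_i=0$, that is, $\mu_j/c_{ij}=\mu_l/c_{il}$. Thus $\mu_i\mu_j/c_{ij}$ agrees on any two pairs that share an outcome, and so it is constant. □
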